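# The Computational Power of Systematic Noise: Sharp Limits for One Pool of Neurons with Unreliable Synapses

Claude

*Autonomous unpublished manuscript*

**We determine how well a single pool of identical threshold neurons with independent unreliable synapses can compute in a space-rate code. We assume a constant background input, and that each of a fixed number $n$ of variables is carried by both excitatory and inhibitory neurons. The firing activity of such a pool can represent, up to an offset and a gain, every Lipschitz function on $[0,1]^n$ with accuracy $\varepsilon$. The construction has gain of order $\varepsilon^{2n-2}$, uses $O(\varepsilon^{-2})$ releases per neuron, and tolerates gaussian quantal variability of order $\varepsilon^{2n-1}$. All three exponents are optimal among pools whose inverse gain and number of synapses per neuron are polynomial in $1/\varepsilon$. With fixed quantal sizes, polynomials are computed exactly, and functions of smoothness above $8n$ at a gain bounded below independently of $\varepsilon$. With a fixed positive quantal variability the pool is still universal, but its worst-case cost is exponential in a power of $1/\varepsilon$.**

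## 1 Introduction

This article examines a step that underlies most network models of cortex: the replacement of a homogeneous pool of neurons by one sigmoidal unit. The step has been justified through distributed thresholds (Wilson & Cowan, 1972) and through stochastic transmitter release (Burnod & Korn, 1989).

Maass and Natschläger (2000) analyzed it for the space-rate code, in which an analog value is the fraction of a pool that fires within a few milliseconds. They showed that unreliable synapses make this fraction approximately a sigmoidal function of a weighted sum of the inputs. Two synaptic stages, with many hidden pools, can then approximate any continuous function. They also found a deviation from the sigmoidal unit that persists in large pools, which they called *systematic noise*. They removed it for a special excitatory architecture, and it was small in their simulations.

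This leaves open what a pool with unreliable synapses can compute in general. We show that the systematic noise can be programmed, and that it can then do the work of the entire hidden layer. We also determine the price, up to logarithmic factors. Table 1 summarizes the results.

**Table 1:** Synaptic Properties and the Resulting Power of One Homogeneous Pool ($n$ Fixed, Accuracy $\varepsilon$).

| Synapse level | Pool level |
|---|---|
| Release failures, fixed quantal sizes | Lipschitz functions at gain of order $\varepsilon^{2n-2}$; smoothness above $8n$ at constant gain |
| Polynomially many synapses, arbitrary amplitude distributions | Worst-case gain for Lipschitz functions at most $\varepsilon^{2n-2}$, up to logarithms |
| Gaussian quantal variability $\sigma$ | Polynomial cost for all Lipschitz functions if and only if $\sigma\lesssim\varepsilon^{2n-1}$, up to logarithms |
| Fixed $\sigma\in(0,1]$ | All continuous functions, at a worst-case cost exponential in a power of $1/\varepsilon$ |

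The closest earlier result that we know is the universality of the parallel perceptron (Auer, Burgsteiner, & Maass, 2008). That is also one pool with space-rate output, but its power comes from giving different weights to different neurons. Universality theorems for networks with random connections or random bit streams use hidden layers (Wang et al., 2019; Manita, Peletier, Portegies, Sanders, & Senen-Cerda, 2022). Single units are known to be universal on finite sets or in one variable if they have specially designed activation functions (Bovdi & Pál, 2026; Guliyev & Ismailov, 2016). Our neurons are identical, add their inputs linearly, and have one fixed threshold. That finite synaptic amplitudes cause effects missed by a gaussian approximation was shown for integrate-and-fire neurons by Richardson and Swarbrick (2010).

Several of our tools are borrowed. Computing a Bernstein polynomial by counting random bits and looking up a coefficient is a standard device in stochastic computing, where it is done with an adder and a multiplexer (Qian, Li, Riedel, Bazargan, & Lilja, 2011). Packing several variables into one sum is familiar from Kolmogorov (1957). The lower bound uses the concentration inequality of Esseen (1966), and the idea of Halász (1977) of adding up arguments at which a characteristic function is large.

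In section 2 we define the model and give the constructions. In section 3 we prove the matching limits. In section 4 we show that universality survives a fixed quantal variability.

## 2 Analog Computation in a Single Pool

**2.1 The Model.** We use the threshold model of Maass and Natschläger (2000, section 2.2). The input $x\in[0,1]^n$ is carried by sets of neurons $U_1,\dots,U_n$, each consisting of an excitatory and an inhibitory pool. A neuron in $U_i$ fires with probability $x_i$. The neurons of a background set $U_0$ always fire.

A neuron of the output pool $V$ has $N$ synapses, from distinct presynaptic neurons $u$. Sums over $u$ always refer to these $N$ neurons. Let $\xi_u\in\{0,1\}$ indicate whether $u$ fires. Let $A_u$ be the postsynaptic amplitude that a spike of $u$ would cause, with $A_u=0$ for a failure. All these random variables are independent. The neuron has a threshold $\theta>0$ and fires with probability

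$$y(x)=P\{h\ge\theta\},\qquad h=\sum_u\xi_uA_u .\tag{2.1}$$

We write $r_u=P\{A_u\neq0\}$ for the release probability. Thus $\rho=\sum_u r_u$ is the expected number of releases at maximal input.

The synapses have *quantal variability* $\sigma\in[0,1]$ if a release at $u$ has amplitude $q_u(1+\sigma Z_u)$, with a constant $q_u\ne0$ and a standard gaussian $Z_u$. For $\sigma=0$, failures are the only synaptic noise.

The pool $V$ is homogeneous: all its neurons have the same threshold and the same list of synaptic parameters. Hence activity is spread uniformly over $V$. We take the input pools large and the connectivity sparse, so that different neurons of $V$ have different partners in $U_1,\dots,U_n$. The fraction of $V$ that fires then has mean $y(x)$ and standard deviation at most $\frac12|V|^{-1/2}$.

We say that $V$ *computes $f$ with accuracy $\varepsilon$ and gain $\gamma>0$* if, for some constant $\beta$,

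$$|y(x)-\beta-\gamma f(x)|\le\gamma\varepsilon\qquad\text{for all }x\in[0,1]^n.\tag{2.2}$$

A pool of size $(\gamma\varepsilon)^{-2}$ then brings the sampling error down to the same level. With reliable synapses of fixed size, $y$ is a boolean threshold function on the corners of the cube. No function that interpolates XOR can then be computed with accuracy below $1/2$, at any gain.

**2.2 Reading Release Counts Through Unreliable Background Synapses.** Take $d$ groups of excitatory synapses. Group $j$ has $m_j\ge1$ synapses from one set $U_{i(j)}$, $i(j)\geq1$. Each has release probability $1/2$ and amplitude

$$q_j=q_{j-1}/(2m_j+1),\qquad q_0=1 .$$

The numbers $K_j$ of releases in the groups are independent binomial variables with parameters $m_j$ and $x_{i(j)}/2$. Put $S(K)=\sum_jK_jq_j$ and $R=1/q_d$. Since $m_jq_j=(q_{j-1}-q_j)/2$, the groups after $j$ contribute at most $q_j/2$. Therefore $0\le S\le1/2$, and

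$$|S(K)-S(K')|\ge q_j/2\quad\text{if $K$ and $K'$ first differ at position }j.\tag{2.3}$$

**Lemma 1.** *Let $\Lambda>0$, and let $\varphi$ be a function of the counts with $|\varphi|\le\Lambda/4$ and $|\varphi(K)-\varphi(K')|\le\Lambda|S(K)-S(K')|$. One can add $n$ inhibitory input synapses and $(n+3)R$ excitatory background synapses so that, for $\sigma=0$ and $\theta=n+5$,*

$$y(x)=\beta+\gamma\,E[\varphi(K)],\qquad \gamma\ge\frac1{e(n+3)\Lambda},\qquad \beta\geq\tfrac14 .$$

*Only the release probabilities of the background synapses depend on $\varphi$. Quantal variability $\sigma$ changes $y$ by at most $C\sigma$, where $C$ depends only on $n$.*

**Proof.** From each $U_i$ add one inhibitory synapse with amplitude $-1$ and release probability $\frac12\sum_{j:i(j)=i}m_jq_j$. Let $H$ be the total contribution of all input synapses. Then $E[H]=0$ for every $x$. Moreover, $H$ is a multiple of $1/R$ in $[-n,1/2]$, and $H\equiv S(K)$ modulo 1. Thus inhibition cancels the mean without erasing the counts.

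Define $g(S(K))=\varphi(K)$, and extend $g$ by linear interpolation to a function of period 1. It has Lipschitz constant at most $\Lambda$, and $g(H)=\varphi(K)$. Put

$$F(z)=\frac{z+n+1+g(z)/\Lambda}{n+3}\qquad(-n\le z\le1),$$

and continue $F$ linearly to $F(-n-1)=0$ and $F(2)=1$. Then $F$ is nondecreasing with slope at most 1. The numbers

$$p_l=F(l/R)-F((l-1)/R),\qquad -(n+1)R<l\le2R,$$

lie in $[0,1/R]$ and have sum 1.

Give background synapse $l$ the release probability $p_l/(1+p_l)$ and the amplitude $\theta-z_l$, where $z_l=(l-\frac12)/R$. These amplitudes lie between $n+3$ and $2n+6$. Let $\pi_0=\prod_l(1+p_l)^{-1}\in[1/e,1/2]$. There are three cases.

- With probability $\pi_0$, no background synapse releases. Then $h\le\theta-1$.
- With probability $1-2\pi_0$, at least two release. Then $h\ge\theta+1$.
- With probability $\pi_0p_l$, only synapse $l$ releases. Then the neuron fires if and only if $H\ge z_l$.

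Since $\sum_{l:z_l\le H}p_l=F(H)$ and $E[H]=0$, we obtain

$$y=1-2\pi_0+\pi_0E[F(H)]=1-\pi_0\frac{n+5}{n+3}+\frac{\pi_0}{(n+3)\Lambda}E[\varphi(K)] .$$

Now add quantal variability, keeping the same releases. The perturbation of $h$ has mean absolute value at most $\sigma\sum_ur_u|q_u|\le C\sigma$. By Markov's inequality, the first two cases change $y$ by at most $C\sigma$.

In the third case the perturbation is at most

$$\Xi=\sigma\Big(\sum_{u\notin U_0}|q_uZ_u|+(2n+6)|Z|\Big),$$

where $Z$ belongs to the background release. The joint law of $H$ and $\Xi$ does not depend on $l$. Each $|H-z_l|$ is an odd multiple of $1/(2R)$, so at most $4R\Xi$ indices satisfy $|H-z_l|\le\Xi$. As $p_l\le1/R$, this case changes $y$ by at most $4E[\Xi]\le C\sigma$. ∎

**2.3 Lipschitz Functions.** One group for each input variable already gives universality.

**Theorem 1.** *Let $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_\infty$ on $[0,1]^n$, and let $0<\varepsilon\le1$. One pool computes $f$ with accuracy $\varepsilon$ and*

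$$\gamma\ge c\,\varepsilon^{2n-2},\qquad \rho\le C\varepsilon^{-2},\qquad N\le C\varepsilon^{-2n},$$

*for every quantal variability $\sigma\le c\,\varepsilon^{2n-1}$. The constants $c,C>0$ depend only on $n$. Only the release probabilities of background synapses depend on $f$.*

**Proof.** Let group $i$ consist of $m=\lceil4n/\varepsilon^2\rceil$ synapses from $U_i$, and write $b=2m+1$, so that $q_i=b^{-i}$. Let $\varphi(K)$ be the value of $f$ at the point with coordinates $\min(1,2K_i/m)$. The variable $2K_i/m$ has mean $x_i$ and variance at most $1/m$. Hence

$$|E[\varphi(K)]-f(x)|\le\sqrt{n/m}\le\varepsilon/2.$$

If $K$ and $K'$ first differ at a position $i<n$, equation 2.3 bounds the quotient $|\varphi(K)-\varphi(K')|/|S(K)-S(K')|$ by $4b^{n-1}$. If they differ only at position $n$, the quotient is at most $2b^n/m\le6b^{n-1}$.

Lemma 1 with $\Lambda=6b^{n-1}$ and $R=b^n$ now gives the bounds on $\gamma$ and $N$. Also $\rho\le nm/2+2$. The effect of quantal variability is at most $\gamma\varepsilon/2$ if $c$ is small enough. ∎

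**2.4 Smooth Functions at a Constant Gain.** For sufficiently smooth functions, a higher accuracy costs no gain. The systematic error can then be made arbitrarily small, while the sampling error stays of order $|V|^{-1/2}$.

**Theorem 2.** *Let $f$ be the restriction to $[0,1]^n$ of a function of Hölder class $C^s$ on $\mathbb R^n$, where $s>8n$. There are constants $c_f,C_f>0$ such that for every $\varepsilon\in(0,1]$, one pool computes $f$ with accuracy $\varepsilon$, gain $\gamma\ge c_f$, and $N\le C_f/\varepsilon$, for every $\sigma\le c_f\varepsilon$. For $\sigma=0$, every polynomial is computed with accuracy $0$.*

**Proof.** Norms are suprema over $[0,1]^n$, and constants may depend on $f$. Put $k_l=2^{2^l}$ for $l\geq0$. By Jackson's theorem (Timan, 1963), there are polynomials $Q_l$ of degree at most $k_l$ in each variable with $\|f(2\,\cdot)-Q_l\|\le C_1k_l^{-s}$. Put $P_0=Q_0$ and $P_l=Q_l-Q_{l-1}$. Then $\|P_l\|\le Ck_l^{-s/2}$. Let $J$ be the first index with $C_1k_J^{-s}\le\varepsilon/2$.

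For $l=0,\dots,J$, in this order, take $n$ groups of $4k_l^2$ synapses, one group from each $U_i$. By section A.1, there is a function $\varphi_l$ of the counts of these groups with

$$E[\varphi_l]=P_l(x/2),\qquad |\varphi_l|\le2^n\|P_l\|.$$

Let $1/R_l$ be the smallest amplitude at level $l$. Since $k_0\cdots k_l\le k_l^2$,

$$R_l=\prod_{j\le l}(8k_j^2+1)^n\le9^{n(l+1)}k_l^{4n}.$$

By equation 2.3, $\varphi_l$ has Lipschitz constant at most $2^{n+2}\|P_l\|R_l$ as a function of $S$. Hence Lemma 1 applies to $\varphi=\sum_{l\le J}\varphi_l$ with

$$\Lambda=C\sum_{l\ge0}9^{n(l+1)}k_l^{4n-s/2}<\infty,$$

which does not depend on $\varepsilon$. The expectation $E[\varphi]=Q_J(x/2)$ is within $\varepsilon/2$ of $f(x)$. Moreover $N\le CR_J\le Ck_J^{s/2}\le C/\varepsilon$, by the minimality of $J$. The claim about $\sigma$ follows from Lemma 1.

For a polynomial $f$, use a single level and apply section A.1 to $f(2\,\cdot)$ itself. ∎

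In particular, one pool computes the interpolation $x_1+x_2-2x_1x_2$ of XOR with no systematic error.

**2.5 Consequences for Chains of Pools.** One further pool removes the offset and the gain. Let $f$ take values in $[0,1]$, let $\sigma=0$, and let $V$ be as in Theorem 1 or 2. Give each neuron of a second pool $M$ synapses from $V$ with amplitude $2/(\gamma M)$, and background synapses with amplitudes $2^{-1},\dots,2^{-J}$. Let all release probabilities be $1/2$, and let the threshold be $1+\beta/\gamma$.

The input from $V$ has mean $y/\gamma$ and standard deviation at most $1/(\gamma\sqrt M)$. The background input is uniform on the multiples of $2^{-J}$ in $[0,1)$. Hence the firing probability is within $\varepsilon+1/(\gamma\sqrt M)+2^{-J}$ of $f(x)$. A chain of just two homogeneous pools therefore approximates every continuous $f:[0,1]^n\to[0,1]$ at full scale.

## 3 Limits on Gain, Releases, and Quantal Variability

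The construction of Theorem 1 distinguishes about $\varepsilon^{-2n}$ count vectors in order to resolve $\varepsilon^{-n}$ cells of the input cube. One might therefore expect other amplitude distributions to give a much larger gain. We show that they do not. For $s\ge1$, consider

$$f_s(x)=\sum_{i=1}^n\sum_{l\ge1}c_l\cos(2^lx_i),\qquad c_l=\frac1{2n\,l^2\,2^{sl}} .$$

This function is of class $C^s$, and $f_1$ satisfies the hypotheses of Theorem 1.

**Theorem 3.** *There are constants $C,\varepsilon_0>0$, depending only on $n$ and $s$, with the following property. Suppose that a homogeneous pool, with arbitrary distributions of the $A_u$, computes $f_s$ with accuracy $\varepsilon\in(0,\varepsilon_0]$ and gain $\gamma$. Put*

$$\lambda=\log(N+1/\varepsilon+1/\gamma),\qquad \kappa=\lambda\,\varepsilon^{1/s}\log^4(1/\varepsilon).$$

*Then:*

*(a) $\gamma\varepsilon\le C\kappa^{2n-1}$.*

*(b) $1+\rho\ge\kappa^{-2}/C$.*

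*(c) If the synapses have quantal variability $\sigma$, then $\sigma\le C\lambda^3\kappa^{2n-1}$.*

If $N$ and $1/\gamma$ are polynomial in $1/\varepsilon$, then $\lambda=O(\log(1/\varepsilon))$. The case $s=1$ thus shows that the gain, the number of releases, and the tolerance in Theorem 1 are all optimal up to logarithmic factors. For $1\le s<2n-1$, part (a) rules out a constant gain with polynomially many synapses.

The proof has three steps. Each spatial frequency in the response requires a "resonance" of the synaptic amplitudes. Resonances can be added, and this forces them to be sparse. Sparse resonances mean that $h$ is rarely close enough to $\theta$ for those frequencies to affect the firing.

**3.1 Preparations.** Constants depend only on $n$ and $s$. Put $\delta=\gamma\varepsilon$. Since $f_s$ is not constant and $0\le y\le1$, a small $\varepsilon_0$ ensures that $\gamma,|\beta|\le C$ and $\delta\le1$. We treat two cases together.

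In the *discrete case*, used for (a) and (b), put $M=\lceil2N/\delta\rceil$. Replace each $A_u$ by a uniform choice among its quantiles of orders $(j-\frac12)/M$, $j=1,\dots,M$. Each distribution function changes by at most $1/M$. Replacing one synapse at a time shows that $y$ changes by at most $N/M\le\delta$. Also $\rho$ changes by at most $2N/M\le1$. Then lower $\theta$ slightly, without changing the firing event, so that it is not a possible value of $h$.

In the *gaussian case*, used for (c), we leave the pool unchanged. We may assume that $\sigma\ge\varepsilon^{2n-1}$, since otherwise (c) is trivial.

In both cases $D=h-\theta$ is almost surely nonzero, and

$$E[\operatorname{sign}D\mid x]=2y(x)-1,\qquad|y-\beta-\gamma f_s|\le2\delta.\tag{3.1}$$

Section A.2 provides an even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$, such that

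$$\Psi(z)=\frac1\pi\int\chi(t)\frac{\sin tz}{t}\,dt\quad\text{and}\quad\Omega(z)=\operatorname{sign}z-\Psi(z)\quad\text{satisfy}\quad|\Omega(z)|\le Ce^{-c\sqrt{|z|}}.\tag{3.2}$$

Put $\Gamma(z)=\Psi(z)-\Psi(z/2)$. Then $|\Gamma(z)|\le C\min(|z|,1/|z|)$, and

$$\Gamma(z)=\frac1{\pi\mathrm i}\int_{1/4\le|t|\le1}\frac{\chi(t)-\chi(2t)}{t}\,e^{\mathrm itz}\,dt.\tag{3.3}$$

The following lemma, proved in section A.3, is the reason that we need no bound on the range of the amplitudes.

**Lemma 2.** *There is a set $\mathcal J\subset\mathbb Z$ with $|\mathcal J|\le e^{C\lambda}$ such that $\sum_{j\notin\mathcal J}E|\Gamma(2^jD)|\le\delta/2$ for every input $x$.*

Let $L=\lceil C_0\lambda\rceil\ge8$. Since $1/\delta\le e^{2\lambda}$, we can choose $C_0$ so large that all terms of the form $Ce^{-L}$ or $C|\mathcal J|e^{-L}$ below are less than $\delta/4$. The constants in these terms do not depend on $C_0$.

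We now make the input random. Choose any center $x^0\in[\frac13,\frac23]^n$. Let $X_i$ be $x_i^0$ plus the sum of $L$ uniform variables on $[-\frac1{12L},\frac1{12L}]$, all independent. Then $X\in[\frac14,\frac34]^n$. For $j\le L$, the $j$th derivative of the density $w_i$ of $X_i$ is a measure of total variation at most $(12L)^j$. In particular,

$$|E[e^{-\mathrm ik\cdot X}]|\le e^{-L}\qquad\text{if }\|k\|_\infty>44L.\tag{3.4}$$

**3.2 Resonances.** Write $\phi_u(t)=E[e^{\mathrm itA_u}]$. For $1\le i\le n$ define real functions $a_i$ and $b_i$ by

$$\psi_i(t)=\sum_{u\in U_i}(\phi_u(t)-1)=-a_i(t)+\mathrm i\,b_i(t).$$

Note that $2a_i(t)=\sum_{u\in U_i}E|e^{\mathrm itA_u}-1|^2$. In the gaussian case let

$$v(t)=\sum_ur_u\min(1,\sigma^2t^2q_u^2),$$

where the sum includes the background. In the discrete case let $v=0$. We say that $t\in\mathbb R$ *resonates with* $k\in\mathbb R^n$ if

$$v(t)\le11L,\qquad a_i(t)\le44L,\qquad|b_i(t)-k_i|\le44L\qquad(1\le i\le n).$$

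This notion does not depend on $x^0$. If $t$ resonates with $k$, then $-t$ resonates with $-k$.

**Lemma 3.** *If $t$ does not resonate with $k$, then $|E[e^{\mathrm i(tD-k\cdot X)}]|\le e^{-L}$.*

**Proof.** In the gaussian case, given $X$, synapse $u$ contributes to $E[e^{\mathrm itD}\mid X]$ a factor of modulus at most $1-\frac14r_u(1-e^{-\sigma^2t^2q_u^2/2})$. Since $(1-e^{-1/2})/4>1/11$, the product is at most $e^{-v(t)/11}$. This settles the case $v(t)>11L$.

For the other two conditions, put

$$\Phi_i(z)=e^{-\mathrm izb_i}\prod_{u\in U_i}\big(1+z(\phi_u-1)\big),\qquad z\in\mathbb C .$$

By independence, the quantity to be estimated is at most

$$\prod_{i=1}^n\Big|\int w_i(z)\,\Phi_i(z)\,e^{\mathrm i(b_i-k_i)z}\,dz\Big|,$$

and each factor is at most 1. We have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ for complex $\zeta$, and $\sum_{u\in U_i}|\phi_u-1|^2\le2a_i$. Therefore

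$$|\Phi_i(z)|\le\exp\big(-a_i(\operatorname{Re}z-|z|^2)\big).$$

On $[\frac14,\frac34]$ this is at most $e^{-3a_i/16}$, which settles the case $a_i>44L$.

The same bound gives $|\Phi_i|\le1$ on the disk $|z-\frac12|\le\frac12$. By Cauchy's estimate, $|\Phi_i^{(j)}|\le4^jj!\le(4L)^j$ on $[\frac14,\frac34]$ for $j\le L$. By Leibniz's rule, the $L$th derivative of $w_i\Phi_i$ has total variation at most $(16L)^L$. If $|b_i-k_i|>44L$, then $L$ integrations by parts bound the $i$th factor by $(16/44)^L\le e^{-L}$. ∎

**Lemma 4.** *If $t_j$ resonates with $k^{(j)}$ for $j=1,\dots,p$, and $\sum_jt_j=0$, then $\|\sum_jk^{(j)}\|_\infty\le88Lp^2$.*

**Proof.** The function $\sqrt{a_i}$ is subadditive, by Minkowski's inequality. Furthermore,

$$|\psi_i(t+t')-\psi_i(t)-\psi_i(t')|=\Big|\sum_{u\in U_i}E\big[(e^{\mathrm itA_u}-1)(e^{\mathrm it'A_u}-1)\big]\Big|\le2\sqrt{a_i(t)a_i(t')}.$$

Induction and $\psi_i(0)=0$ give $|\sum_jb_i(t_j)|\le\big(\sum_j\sqrt{a_i(t_j)}\big)^2\le44Lp^2$. Replacing each $b_i(t_j)$ by $k_i^{(j)}$ adds at most $44Lp$. ∎

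**3.3 Each Frequency of the Response Needs a Resonance.** Let $l_1$ be the largest index with $c_{l_1}\ge8\varepsilon$. Then $l_1\le\log_2(1/\varepsilon)$ and $2^{l_1}\ge c\,\varepsilon^{-1/s}/\log^2(1/\varepsilon)$. Let $k_0$ be the least power of 2 with

$$k_0>88n^2L(l_1+4)^2,\tag{3.5}$$

and put $G=2^{l_1}/k_0$. Then $G\ge c/\kappa$. If $G<2$, then $\kappa\geq c/2$ and the theorem is trivial. So let $G=2^\ell$ with $1\le\ell\le l_1$. With $e_i$ the $i$th unit vector, put

$$\mathcal K=\{2^lk_0e_i:\ 0\le l\le\ell,\ 1\le i\le n\}.$$

Let $k\in\mathcal K$. The coefficient of $e^{\mathrm ik\cdot x}$ in $f_s$ is at least $4\varepsilon$. The frequency 0 and all other frequencies of $f_s$ have distance more than $44L$ from $k$ in the maximum norm. Equations 3.1 and 3.4 therefore give

$$|E[e^{-\mathrm ik\cdot X}\operatorname{sign}D]|\ge8\delta-4\delta-Ce^{-L}\ge3\delta.\tag{3.6}$$

Suppose that $\tau$ is an integer power of 2 and that no $t\in[-\tau,\tau]$ resonates with $k$. We have $\Psi(\tau D)=\sum_{j:2^j\le\tau}\Gamma(2^jD)$. Use equation 3.3 and Lemma 3 for the terms with $j\in\mathcal J$, and Lemma 2 for the others. This yields

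$$|E[e^{-\mathrm ik\cdot X}\Psi(\tau D)]|\le C|\mathcal J|e^{-L}+\delta/2\le\delta.\tag{3.7}$$

If no $t$ at all resonated with $k$, the limit $\tau\to\infty$ would contradict equation 3.6. On the other hand, no $t$ near 0 resonates with $k$, because the $b_i$ are continuous and vanish at 0. Hence there is a least integer power of 2, from now on denoted by $\tau$, such that every $k\in\mathcal K$ has a resonance in $[-2\tau,2\tau]$.

By minimality, some $k^*\in\mathcal K$ has no resonance in $[-\tau,\tau]$. It has one with $|t|>\tau$, so $v(\tau)\le11L$ by the monotonicity of $v$. Subtracting equation 3.7 from equation 3.6 gives

$$|E[e^{-\mathrm ik^*\cdot X}\,\Omega(\tau D)]|\ge2\delta\qquad\text{for every center }x^0.\tag{3.8}$$

**3.4 Resonances Are Sparse.** Let $B$ be the set of those $t\in[-2\tau,2\tau]$ that resonate with the frequency 0.

**Lemma 5.** *The Lebesgue measure of $B$ is at most $8n\tau G^{1-2n}$.*

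**Proof.** Choose $t_{i,l}\in[-2\tau,2\tau]$ resonating with $2^lk_0e_i$. For $z\in\{0,\dots,G^2-1\}^n$, write

$$z_i=j_iG+\sum_{l<\ell}d_{i,l}2^l,\qquad 0\le j_i<G,\quad d_{i,l}\in\{0,1\},$$

and put

$$T(z)=\sum_{i=1}^n\Big(j_it_{i,\ell}+\sum_{l<\ell}d_{i,l}t_{i,l}\Big).$$

The $G^{2n}$ sets $T(z)+B$ lie in $[-4nG\tau,4nG\tau]$. It suffices to show that they are disjoint.

Suppose that $T(z)-T(z')+t-t'=0$ with $t,t'\in B$ and $\Delta=\|z-z'\|_\infty\ge1$. We have $|j_i-j_i'|\le1+\Delta/G\le1+\sqrt\Delta$, because $\Delta\le G^2$. After cancellation, the left-hand side is therefore a sum of

$$p\le n(\ell+1+\sqrt\Delta)+2\le n(\ell+4)\sqrt\Delta$$

resonances. Their frequencies add up to $k_0(z-z')$. Lemma 4 gives $k_0\Delta\le88Ln^2(\ell+4)^2\Delta$, which contradicts equation 3.5. ∎

**3.5 The Gain and the Number of Releases.** Esseen's inequality (Esseen, 1966) states that for every real random variable $D$ and every $\tau>0$,

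$$\sup_zP\{|D-z|\le1/\tau\}\le\frac C\tau\int_{-\tau}^\tau|E[e^{\mathrm itD}]|\,dt,$$

with an absolute constant $C$. By Lemmas 3 and 5, the right-hand side is at most $CG^{1-2n}+Ce^{-L}$. Summing the bound in equation 3.2 over intervals of length $1/\tau$, and using equation 3.8, we find

$$2\delta\le E|\Omega(\tau D)|\le CG^{1-2n}+Ce^{-L}.$$

Since $G\ge c/\kappa$, this proves (a).

For (b), let $t$ resonate with $Gk_0e_1$. The Cauchy-Schwarz inequality gives

$$Gk_0/2\le|b_1(t)|\le\sum_{u\in U_1}E|e^{\mathrm itA_u}-1|\le\sqrt{2a_1(t)\rho}\le\sqrt{88L\rho}.$$

Hence $\rho\ge G^2$ for the discretized pool, and $1+\rho\ge G^2$ for the original one. This proves (b).

**3.6 Taking Quantal Variability into Account.** Consider the gaussian case, and put $W=L^3/(\sigma\tau)$. We will show that $B$ contains the whole interval $[-1/W,1/W]$.

Call a synapse *large* if $\sigma\tau|q_u|>L$, and *small* otherwise. Small synapses have $|q_u|\le W/L^2$. From $v(\tau)\le11L$ we obtain

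$$\sum_{u\text{ large}}r_u\le11L,\qquad\sum_{u\text{ small}}r_uq_u^2\le\frac{11W^2}{L^3}.\tag{3.9}$$

Fix the input $x$, and let $D'$ be $D$ without the contributions of the large synapses. Its mean is an affine function $\mu(x)=\mu_0+\sum_i\mu_ix_i$. For $i\geq1$, $\mu_i$ is the sum of $r_uq_u$ over the small synapses from $U_i$.

For $\alpha=\pm L/W$ and a small synapse $u$, we have $|\alpha q_u|\le1$. The contribution $Y=\xi_uA_u$ thus satisfies

$$\log E[e^{\alpha(Y-EY)}]\le E[e^{\alpha Y}-1-\alpha Y]\le Cr_u\alpha^2q_u^2.$$

By equation 3.9, these bounds have sum at most $C$. Markov's inequality gives

$$P\{|D'-\mu(x)|\ge W\}\le Ce^{-L}.\tag{3.10}$$

We claim that

$$|E[\Omega(\tau D)\mid x]|\le Ce^{-L}\qquad\text{if }|\mu(x)|\ge2W.\tag{3.11}$$

Condition on the set of large synapses that release. If it is empty, then $D=D'$. By equation 3.10, $\tau|D|\ge\tau W\ge L^3$ except with probability $Ce^{-L}$, and equation 3.2 gives the bound.

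If the set is not empty, then $D$ contains an independent gaussian summand $\Sigma Z$ with $\Sigma\tau>L$. For every real $z$,

$$|E[\Omega(\tau(z+\Sigma Z))]|=\frac2\pi\Big|\int_0^\infty\big(1-\chi(t/\tau)\big)\frac{\sin tz}{t}\,e^{-\Sigma^2t^2/2}\,dt\Big|\le\int_{L/2}^\infty e^{-t^2/2}\,\frac{dt}t\le e^{-L}.$$

This proves equation 3.11.

Now let $\bar\mu=\sum_{i\ge1}|\mu_i|$. Some center $x^0\in[\frac13,\frac23]^n$ has $|\mu(x^0)|\ge\bar\mu/6$. For this center, $|\mu(X)|\ge\bar\mu/12$ always holds. If $\bar\mu\ge24W$, equation 3.11 would contradict equation 3.8. Hence $\bar\mu<24W$.

Finally let $|t|\le1/W$. We bound the terms of $\psi_i$ from large synapses trivially, and expand those from small synapses to second order. With equation 3.9 this gives

$$|\psi_i(t)|\le2\sum_{u\text{ large}}r_u+|t\mu_i|+t^2\sum_{u\text{ small}}r_uq_u^2\le22L+24+\frac{11}{L^3}\le44L.$$

Also $|t|\le\tau$, so $v(t)\le11L$. Thus $t\in B$. Lemma 5 now yields $2/W\le8n\tau G^{1-2n}$, that is,

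$$\sigma\le4nL^3G^{1-2n}.$$

This proves (c) and completes the proof of Theorem 3. ∎

## 4 Computation with a Fixed Quantal Variability

If $\sigma>0$ is held fixed, part (c) of Theorem 3 shows that computing $f_1$ with small error $\varepsilon$ requires

$$N+1/\gamma\ge\exp\Big(c\,\varepsilon^{-(2n-1)/(2n+2)}\big/\log^4(1/\varepsilon)\Big),\tag{4.1}$$

where $c>0$ depends on $n$ and $\sigma$. The pool nevertheless stays universal. The mechanism is now a different one: the largest release decides the outcome, as in a decision list (Rivest, 1987).

**Theorem 4.** *For every $\sigma\in(0,1]$, every continuous $f$ on $[0,1]^n$, and every $\varepsilon>0$, one pool with quantal variability $\sigma$ computes $f$ with accuracy $\varepsilon$ and some positive gain.*

**Proof.** Choose rationally independent numbers $\omega_1,\dots,\omega_n>0$, and put $p(t)=(t^{\omega_1},\dots,t^{\omega_n})$. The functions $e^{-p(t)\cdot x}$, $0<t\le1$, span a dense subspace of $C([0,1]^n)$. Indeed, if a signed measure $\nu$ annihilates them, then

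$$\sum_{\alpha\in\mathbb N^n}\frac{(-1)^{|\alpha|}}{\alpha!}\,t^{\alpha\cdot\omega}\int x^\alpha\,d\nu=0\qquad(0<t\le1).$$

The exponents are distinct, and only finitely many lie below any bound. Letting $t\to0$ shows successively that all moments vanish, so $\nu=0$. Density follows from the Hahn-Banach theorem.

Hence $f$ is within $\varepsilon/2$ of a sum $\sum_{j=1}^J\eta_je^{-p_j\cdot x}$, with all $\eta_j\ne0$ and with $0=p_0\le p_1\le\dots\le p_J$ coordinatewise in $[0,1]^n$. We form groups of synapses in the order $I_1,O_1,\dots,I_J,O_J,O_{J+1}$. The absolute quantal sizes in these groups are $Q^{2J+1},Q^{2J},\dots,Q$, and the threshold is 1.

- Group $I_j$ has $M$ excitatory and $M$ inhibitory synapses from each $U_i$, with release probability $(p_{j,i}-p_{j-1,i})/(2M)$.
- For $j\le J$, group $O_j$ is one background synapse with the sign of $\eta_j$. Its release probability $r_j$ is defined by $r_j\prod_{l<j}(1-r_l)=|\eta_j|/\sum_l|\eta_l|$.
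- Group $O_{J+1}$ has one excitatory and one inhibitory background synapse, which always release.

Given the set of releases, the first group with a release contributes a nondegenerate gaussian amount. As $Q\to\infty$, this amount determines the sign of $h-\theta$ with probability tending to 1. The convergence is uniform in $x$, since there are finitely many sets of releases.

By symmetry, the groups $I_j$ and $O_{J+1}$ contribute nothing to the limit of $E[\operatorname{sign}(h-\theta)]$. As $M\to\infty$, the probability of no release in $I_1,\dots,I_j$ tends uniformly to $e^{-p_j\cdot x}$. So if we choose first $M$ and then $Q$ large, $y(x)$ is uniformly as close as we wish to

$$\frac12+\gamma\sum_j\eta_je^{-p_j\cdot x},\qquad\gamma=\frac{E[\operatorname{sign}(1+\sigma Z)]}{2\sum_l|\eta_l|}>0.$$

This proves the theorem. ∎

## 5 Discussion

We have shown that a homogeneous pool with unreliable synapses need not behave like a sigmoidal unit, however large it is. The constructions of section 2 achieve universal approximation, up to offset and gain, in one synaptic stage. The target function is stored entirely in release probabilities.

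This is consistent with the gaussian analysis of Maass and Natschläger (2000). In our constructions a few releases are as large as the total fluctuation, so the Berry-Esseen bound is not small. The response then depends on much more than the mean and the variance of the input.

The limits of section 3 separate the two forms of synaptic unreliability. Failures give universal approximation of Lipschitz functions at polynomial cost. Gaussian variability of the quantal size is harmless up to order $\varepsilon^{2n-1}$, and it rules out polynomial cost once it exceeds this level by a sufficiently large power of $\log(1/\varepsilon)$. Our constructions also use a wide range of amplitudes, and we do not claim that cortex operates in this regime. For a fixed quantal variability, equation 4.1 gives a reason why accurate computation of general functions should use several pools or heterogeneous neurons.

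Two quantitative questions remain open. The smoothness at which a constant gain becomes possible with polynomially many synapses lies between $2n-1$ and $8n$, and we have not determined it. We also do not know the best exponent in equation 4.1.

## Appendix

**A.1 Polynomials as Binomial Expectations.** Let $P$ have degree at most $k\geq1$ in each of $n$ variables, and let $m=4k^2$. We show that there is a polynomial $P^*$ with $\|P^*\|\le2^n\|P\|$ and $E[P^*(K/m)]=P(z)$, where the $K_i$ are independent binomial variables with parameters $m$ and $z_i$. The estimates used are classical (DeVore & Lorentz, 1993).

First let $n=1$. The operator $(\mathcal BP)(z)=E[P(K/m)]$ preserves the polynomials of degree at most $k$. With $z=(1-\cos\vartheta)/2$,

$$\frac{d^2P}{d\vartheta^2}=z(1-z)P''+(\tfrac12-z)P'.$$

Bernstein's inequality bounds the left-hand side by $k^2\|P\|$, and Markov's polynomial inequality gives $\|P'\|\le2k^2\|P\|$. Hence $|z(1-z)P''(z)|\le2k^2\|P\|$.

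For $w$ between $z$ and $t$ in $[0,1]$ we have $\frac{|t-w|}{w(1-w)}\le\frac{|t-z|}{z(1-z)}$. Taylor's formula with integral remainder therefore gives

$$|P(t)-P(z)-(t-z)P'(z)|\le2k^2\|P\|\frac{(t-z)^2}{z(1-z)}.$$

Taking $t=K/m$ and expectations yields $\|\mathcal BP-P\|\le2k^2\|P\|/m=\|P\|/2$. Thus $\mathcal B$ has an inverse of norm at most 2 on these polynomials. For general $n$, apply this inverse in each variable.

**A.2 The Cutoff Function.** Let $\chi$ be the convolution of the indicator of $[-\frac34,\frac34]$ with the uniform distributions on $[-\frac1{8j^2},\frac1{8j^2}]$, $j\ge1$. Since $\sum_j1/(8j^2)<1/4$, it has the required plateau and support. We have

$$\Psi'(z)=\frac{2\sin(3z/4)}{\pi z}\prod_{j\ge1}\frac{\sin(z/(8j^2))}{z/(8j^2)} .$$

All factors of the product have modulus at most 1. Those with $j\le\sqrt{|z|/(8e)}$ have modulus at most $1/e$. Hence $|\Psi'(z)|\le Ce^{-c\sqrt{|z|}}$. Since $\Psi(\pm\infty)=\pm\chi(0)=\pm1$, integration gives equation 3.2.

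**A.3 Proof of Lemma 2.** For $z\ne0$, the sum $\sum_j|\Gamma(2^jz)|$ is bounded by a constant. Its terms with $|j+\log_2|z||>\Delta$ contribute at most $C2^{-\Delta}$. It therefore suffices to find $e^{O(\lambda)}$ unit intervals, independent of $x$, that contain $\log_2|D|$ except with probability $c\delta$, for a small constant $c$. We then let $\mathcal J$ consist of the integers $j$ for which $-j$ is within distance $C\lambda$ of one of them.

*Discrete case.* We use the determinant argument familiar from bounds on the weights of threshold gates (Muroga, 1971). List the possible amplitudes of all synapses, together with $-\theta$, in a vector $q\in\mathbb R^d$ with $d\le NM+1$. Each value of $D$ has the form $z\cdot q$ with $z\in\{0,1\}^d$.

Suppose that there were $d+1$ values of $D$, each larger in modulus than the next by a factor exceeding $(d+1)!$. By Cramer's rule, their vectors $z$ satisfy a nontrivial integer relation with coefficients of modulus at most $d!$. The values, which are nonzero, satisfy the same relation. But its first nonzero term exceeds all later terms together, which is impossible.

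Hence the values of $\log_2|D|$ are covered by $d$ intervals of length $\log_2((d+1)!)$. Since $d=e^{O(\lambda)}$, this suffices.

*Gaussian case.* Condition on the set of releases, so that $D$ is gaussian or constant. Let $q^*$ be the maximum of $\theta$ and of the $|q_u|$ of the releasing synapses. It has at most $N+1$ possible values.

If some releasing synapse has $|q_u|\ge q^*/(2N)$, then $D$ has standard deviation at least $\sigma q^*/(2N)$. Otherwise $q^*=\theta$ and $|E[D]|\ge q^*/2$. In both cases,

$$\frac{\sigma q^*}{2N}\le\sqrt{E[D^2]}\le(2N+1)q^*.$$

For every gaussian or constant variable $D\not\equiv0$, the ratio $|D|/\sqrt{E[D^2]}$ lies in $[\eta,1/\eta]$ except with probability $C\eta$. Take for $\eta$ a small multiple of $\delta$. Since $\sigma\ge\varepsilon^{2n-1}$, it follows that $\log_2|D|$ is within $O(\lambda)$ of $\log_2q^*$ with the required probability. ∎

## References

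Auer, P., Burgsteiner, H., & Maass, W. (2008). A learning rule for very simple universal approximators consisting of a single layer of perceptrons. *Neural Networks, 21*, 786–795.

Bovdi, V., & Pál, A. (2026). Proofs of strong forms of the Bovdi–Geche universality conjecture and a complex analogue. arXiv:2610.35645.

Burnod, Y., & Korn, H. (1989). Consequences of stochastic release of neurotransmitters for network computation in the central nervous system. *Proc. Natl. Acad. Sci. USA, 86*, 352–356.

DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation.* Berlin: Springer.

Esseen, C. G. (1966). On the Kolmogorov-Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete, 5*, 210–216.

Guliyev, N. J., & Ismailov, V. E. (2016). A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function. *Neural Computation, 28*, 1289–1304.

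Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar., 8*, 197–211.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR, 114*, 953–956.

Maass, W., & Natschläger, T. (2000). A model for fast analog computation based on unreliable synapses. *Neural Computation, 12*, 1679–1704.

Manita, O. A., Peletier, M. A., Portegies, J. W., Sanders, J., & Senen-Cerda, A. (2022). Universal approximation in dropout neural networks. *J. Machine Learning Research, 23*, 1–46.

Muroga, S. (1971). *Threshold logic and its applications.* New York: Wiley.

Qian, W., Li, X., Riedel, M. D., Bazargan, K., & Lilja, D. J. (2011). An architecture for fault-tolerant computation with stochastic logic. *IEEE Trans. Computers, 60*, 93–105.

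Richardson, M. J. E., & Swarbrick, R. (2010). Firing-rate response of a neuron receiving excitatory and inhibitory synaptic shot noise. *Phys. Rev. Lett., 105*, 178102.

Rivest, R. L. (1987). Learning decision lists. *Machine Learning, 2*, 229–246.

Timan, A. F. (1963). *Theory of approximation of functions of a real variable.* Oxford: Pergamon.

Wang, Y., Zhan, Z., Zhao, L., Tang, J., Wang, S., Li, J., Yuan, B., Wen, W., & Lin, X. (2019). Universal approximation property and equivalence of stochastic computing-based neural networks and binary neural networks. *Proc. AAAI Conference on Artificial Intelligence, 33*.

Wilson, H. R., & Cowan, J. D. (1972). Excitatory and inhibitory interactions in localized populations of model neurons. *Biophys. J., 12*, 1–24.
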